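# The Limiting Number of Faults per Processor That a General System Can Withstand Without Repairs Is Uncomputable

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A system has $n$ sockets, which are filled at each step from a pool of $N$ identical processors. At each step one processor in use fails permanently, and the scheduler is not told which one. The system crashes when the sockets holding faulty processors form a member of a given upward closed family. Goemans, Lynch and Saias showed that if this family consists of the sets of size greater than $f$, the best schedule withstands about $(f/n)N$ faults. We treat arbitrary families. The optimum is still $(\rho+o(1))N$ for a constant $\rho$, but no algorithm can compute $\rho$ from the family to a prescribed accuracy. This holds for worst-case faults and for uniformly random faults. The proof is a reduction from the undecidability theorem behind the refutation of the Aldous–Lyons conjecture. In contrast, if a withdrawn processor may never return, a first-in first-out schedule is optimal up to an additive $n$, and we give a formula for its rate. Allowing returns improves this rate by a factor of at most $1+\ln n$, and the order of this factor is tight.

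## 1  Introduction

A system that cannot be repaired, and cannot tell where its faults are, must replace processors on suspicion alone. Goemans, Lynch and Saias [6] determined how long this can go on when the system uses $n$ processors and tolerates any $f$ faults. The best policy divides the pool into batches of size $n$ and uses each batch for $f$ steps, so each processor in the pool is worth $f/n$ faults. They proposed their result as a starting point for the study of more complex resilient systems.

In a network, or in a hierarchy of voters, survival depends on where the faults are as well as on their number. Reliability theory describes such a system by a monotone structure function [1], that is, by listing the combinations of faults that are fatal. We ask how many faults a processor is worth in a system of this kind. Our assumptions are those of [6], except for the first.

**Architecture:** The system has $n$ sockets. Certain sets of sockets are fatal, and so is every superset of a fatal set.

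**Pool:** There are $N$ processors, all of one type. Any processor fits any socket, and the sockets may be refilled after each fault.

**Faults and time:** Faults are permanent, occur one at a time, and strike only processors in use. Time is counted in faults.

**Information:** The scheduler never learns the location of a fault.

Batches can now be far from optimal. Suppose that $n=2m+2$, and that the system crashes if two special sockets are both faulty, or if more than $m$ of the others are. A batch then lasts one step and yields $1/n$ faults per processor. It is much better to put new processors in the special sockets and later pass them on to the others. As we shall see, this yields at least $m/n\ge 1/4$.

We prove two theorems. One says that passing processors along a fixed ordering of the sockets achieves the optimal rate for every architecture, provided that a withdrawn processor never returns. It gives a formula for this rate, and shows that returns gain at most a logarithmic factor. The other, our main theorem, says that once returns are allowed, as they are in [6], *the optimal rate cannot be computed, even approximately to a prescribed accuracy*. So the formula of [6] has no computable extension to general architectures. Nor is there a computable bound on the size of the pool needed to come close to the optimal rate.

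The architectures used in the proof are very large, and the gap that we obtain is small and depends on the instance. We do not rule out an algorithm that approximates the rate within a constant factor.

The closest earlier work is [6], from which we take the model and the use of bipartite matchings to describe the adversary. Saias [10] went on to study randomized schedulers for that model. Undecidability is known for other problems of control without observation [4, 9]. There the transition rules are part of the input, whereas here they are fixed and only the fatal sets vary. Our source of undecidability is the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests [2, 3], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [7]. We use it as a black box. Our task is to show that a monotone crash condition on interchangeable processors can force every nearly optimal schedule to encode a solution of a subgroup test.

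## 2  The Model

An *architecture* is a set of $n$ sockets together with a nonempty family $\mathcal F$ of *fatal* sets of sockets, closed under taking supersets. We assume that fatal sets have at least two elements, since otherwise the first fault could cause a crash. An algorithm receives an architecture as the list of its fatal sets.

A *schedule* of length $T$ places $n$ distinct processors in the sockets at each time $t=1,\dots,T$. These processors are *exposed* at time $t$. The *age* of a processor at time $t$ is the number of its exposures up to and including $t$. An *adversary* chooses, for each $t$, a processor $s_t$ exposed at time $t$. The system *crashes* at time $t$ if the sockets then occupied by members of $\{s_1,\dots,s_t\}$ form a fatal set.

A set of sockets is *killable* at time $t$ if its occupants can be matched to distinct times $u\le t$ at which they are exposed. Some adversary causes a crash at time $t$ if and only if some fatal set is killable at time $t$. A schedule is *safe* if this never happens. Matching greedily gives the following criterion.

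**Lemma 2.1** *If the occupants of a set of sockets can be listed so that the $j$-th has age at least $j$ for every $j$, then the set is killable.*

Let $T_{\rm opt}(N)$ be the greatest length of a safe schedule on $N$ processors. In a safe schedule the adversary can kill a new processor at every step, so $T_{\rm opt}(N)\le N$. Safe schedules on disjoint pools can be concatenated, so $T_{\rm opt}$ is superadditive. We may therefore define the *rate*

$$\rho(\mathcal F)=\lim_{N\to\infty}\frac{T_{\rm opt}(N)}{N}=\sup_N\frac{T_{\rm opt}(N)}{N}.$$

A schedule is *without returns* if the exposure times of each processor form an interval.

## 3  The Results

Our main result is the following.

**Theorem 3.1** *Given a Turing machine $M$, one can compute a rational $\varepsilon>0$ and an integer $B_0$ with the following property. For every integer $B\ge B_0$, one can compute an architecture $\mathcal F$ with at least $B$ sockets and a rational $\theta>0$ such that*

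$$\rho(\mathcal F)\ge(1+\varepsilon)\theta\ \text{ if } M \text{ halts},\qquad \rho(\mathcal F)\le\theta\ \text{ otherwise}.$$

**Corollary 3.2**

1. *No algorithm, given $\mathcal F$ and a positive integer $k$, computes $\rho(\mathcal F)$ to within $1/k$.*
2. *If $\eta_n\to0$ is a computable sequence of positive rationals, no algorithm computes $\rho(\mathcal F)$ to within a factor $1+\eta_n$ for all architectures, where $n$ is the number of sockets.*
3. *There is no computable function $N_0(n,k)$ such that every architecture with $n$ sockets satisfies $T_{\rm opt}(N)/N\ge\rho-1/k$ for some $N\le N_0(n,k)$.*

*Proof:* An algorithm as in part 1 or 2 would decide whether $M$ halts. For part 2, increase $B$ until $(1+\eta_n)^2<1+\varepsilon$. Part 3 follows from part 1, because $T_{\rm opt}(N)/N$ is at most $\rho$ and can be computed by exhaustive search. ∎

To state the positive result, number the sockets from $1$ to $n$, and write $c_1<c_2<\cdots$ for the elements of a set $C$ of sockets. Define

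$$\kappa(\mathcal F)=\max_{\text{numberings}}\ \min_{C\in\mathcal F}\ \max_{j}\ \frac{j-1}{c_j}.$$

Then $1/n\le\kappa<1$. For the architecture of [6], the minimum is attained by the last $f+1$ sockets, and $\kappa=f/n$.

**Theorem 3.3** *For every architecture and every $N\ge n$, the greatest length of a safe schedule without returns lies between $\kappa(N-n)$ and $\kappa N$. With returns allowed,*

$$\kappa\le\rho\le(1+\ln n)\,\kappa .$$

*There are arbitrarily large architectures with $\rho\ge\kappa\,(\log_2n-3)/24$.*

Theorem 3.3 is proved in Section 4. Theorem 3.1 follows from a lower bound (Lemma 5.3) and an upper bound (Lemma 6.5). We first show that the same constant $\rho$ governs random faults.

**Lemma 3.4** *Suppose that each fault strikes a uniformly random processor in use, or a uniformly random non-faulty processor in use. Then the expected survival time of every schedule is at most $T_{\rm opt}(N)+(n+1)n^n$.*

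*Proof:* Scan the times in order, maintaining a set of retained times whose steps form a safe schedule. Add the current time $t$ to this set. If a fatal set is now killable at $t$ using only retained times, record a matching that shows this, and discard $t$ and the times used by the matching. The retained steps are again safe, since deleting steps preserves safety.

After $T_{\rm opt}(N)+k$ steps we have discarded at least $k$ times. We have therefore recorded at least $k/(n+1)$ matchings, on disjoint sets of times. In the first fault model they are realized independently, each with probability at least $n^{-n}$, and each causes a crash. So the probability of surviving these steps is at most $\exp(-kn^{-n}/(n+1))$. Summing over $k\ge1$ gives the bound.

The second model is obtained from the first by drawing again whenever a faulty processor is drawn. This only enlarges the set of faulty processors. ∎

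A safe schedule survives every pattern of faults. Hence the optimal expected survival time under random faults is $(\rho+o(1))N$, also for randomized schedulers, and Theorem 3.1 applies to it.

## 4  Schedules Without Returns

**Lemma 4.1** *There is a safe schedule without returns of length greater than $\kappa(N-n)$.*

*Proof:* Use a numbering that attains $\kappa$. For $1\le t\le\kappa(N-n)+1$, let $\nu_t=n+\lfloor(t-1)/\kappa\rfloor$, and place processor $\nu_t-c+1$ in socket $c$. Processors thus move through the sockets in first-in first-out order.

Let $C$ be fatal, and choose $j$ with $c_j\le(j-1)/\kappa$. If $t\ge j$, then $\nu_t-\nu_{t-j+1}\ge\lfloor(j-1)/\kappa\rfloor\ge c_j$. So the occupants of $c_1,\dots,c_j$ were exposed only during the last $j-1$ steps. If $t<j$, there have been at most $j-1$ steps in all. In both cases $C$ is not killable. ∎

The choice of the time $t$ in the next proof is the one used in the cycle lemma [5].

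**Lemma 4.2** *A safe schedule without returns has length $T\le\kappa N$.*

*Proof:* Suppose that $\sigma=T/N>\kappa$. Let $\nu_t$ be the number of processors exposed by time $t$. The quantity $\nu_t-t/\sigma$ is $0$ at $t=0$ and at most $0$ at $t=T$, so it attains its minimum at some $t\ge1$. For this $t$,

$$\nu_t-\nu_{t-a}\le a/\sigma\qquad(0\le a\le t).$$

Number the sockets by nondecreasing age of their occupants at time $t$. If the occupant of socket $c$ has age $a$, then the first $c$ occupants were all first exposed after time $t-a$, because there are no returns. Hence $a\ge\sigma c$.

By the definition of $\kappa$, some fatal $C$ has $j-1\le\kappa c_j$ for all $j$. The occupant of $c_j$ has age at least $\sigma c_j>j-1$. By Lemma 2.1, $C$ is killable, a contradiction. ∎

**Lemma 4.3** *Every safe schedule has length $T\le(1+\ln n)\kappa N$.*

*Proof:* Give an exposure at age $a$ the weight $1/a$ if $a\le n$, and weight $0$ otherwise. The total weight is at most $(1+\ln n)N$.

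At any time, number the sockets by nondecreasing age, and take a fatal $C$ with $j-1\le\kappa c_j$ for all $j$. By Lemma 2.1, the occupant of some $c_j$ has age at most $j-1$. Then the first $c_j$ occupants all have age at most $\kappa c_j\le n$. So every step has weight at least $1/\kappa$. ∎

**Lemma 4.4** *For every $\ell\ge1$ there is an architecture with $2^\ell<n<2^{2\ell+3}$ and $\rho\ge\ell\kappa/12$.*

*Proof:* Let $B=2^{\ell+2}$. The architecture has $\ell$ disjoint units. Unit $s$ consists of $2^s$ groups of $B$ sockets, and is down if one of its groups has more than $2^s$ faulty occupants. The system crashes if all units are down.

Reserve $n$ processors to fill otherwise empty sockets, and divide the others into $k2^\ell$ bundles of size $B$. In phase $s=1,\dots,\ell$, place the bundles in unit $s$, $2^s$ at a time, for $2^{s-1}$ steps each. A bundle in unit $s$ has been exposed at fewer than $2^s$ times, so this unit is not down. Every phase lasts $k2^{\ell-1}$ steps. Letting $k\to\infty$ gives $\rho\ge\ell/(2B)$.

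Now fix any numbering. The higher half of the sockets of unit $s$ have numbers greater than $2^{s-1}B$, and some group contains at least $B/2>2^s$ of them. Choose $2^s+1$ such sockets from that group. Doing so for each $s$ gives a fatal set $C$. If $2^{s-1}B<c_j\le2^sB$, then $c_1,\dots,c_j$ lie in units of index at most $s$, so $j\le3\cdot2^s$. Hence $\kappa\le6/B$. ∎

These four lemmas prove Theorem 3.3.

## 5  The Construction and the Lower Bound

A *test* consists of a finite set $\Sigma$, a finite set $Q$ of words in the free group on $\Sigma$, and a family $\mathcal D$ of subsets of $Q$. An *action* assigns to each element of $\Sigma$ a permutation of a finite nonempty set $X$. A point $x\in X$ *passes* if $\{w\in Q: x\cdot w=x\}\in\mathcal D$.

**Theorem 5.1** ([2, Theorems 7.3 and 7.4], [3, Theorem 2.31]) *Given a Turing machine $M$, one can compute a test and a rational $\lambda\in(0,1)$ with the following properties. If $M$ halts, there are actions in which the fraction of passing points is arbitrarily close to $1$. If $M$ does not halt, this fraction is at most $1-\lambda$ in every action.*

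In [2], a subgroup test is a probability distribution on finitely many pairs $(Q,\mathcal D)$. Its sofic value, the supremum over actions of the probability of passing, is $1$ in the first case and at most $1-\lambda$ in the second. The form above follows by requiring a point to pass all pairs of positive probability.

Our plan is as follows. One part of the architecture, the core, exposes two large sets of processors at each step. The sets that have been exposed together form a weighted graph. A second part, the toll, normally needs new processors at each step. The toll is waived when a third part, the tester, is filled with used processors whose graph looks like the neighborhood of a passing point. The tester can detect an edge of this graph because sets with common exposure times can suffer fewer faults between them.

We first turn actions into weighted graphs. Choose an odd $q\ge3$ with $(q-1)^2\ge|\Sigma|$, and add unused generators so that equality holds. Let $\Gamma$ be the complete bipartite graph $K_{q,q}$, with edge weights

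$$m(i,j)=1+\big((i+j)\bmod q\big)+q\big((i+2j)\bmod q\big).$$

The weights are $1,\dots,q^2$, each occurring once. At every vertex they sum to $\mu=q(q^2+1)/2\ge3q^2/2$.

Fix a vertex $o$ and a spanning tree of $\Gamma$. Orient the $(q-1)^2$ other edges and label them by $\Sigma$. Each generator defines a closed walk at $o$, which crosses its own edge and otherwise follows the tree. Each word defines a closed walk by concatenation. Let $R\ge2$ bound the lengths of the walks of the words in $Q$.

An action on $X$ defines a covering graph $\Gamma_X$ with vertex set $X\times V(\Gamma)$, in the standard way [11]. A tree edge $uv$ gives the edges $(x,u)(x,v)$. An edge from $u$ to $v$ labeled $s$ gives the edges $(x,u)(x\cdot s,v)$. The walk of $w$, followed from $(x,o)$, ends at $(x\cdot w,o)$.

**Definition 5.2** A *pattern* is a rooted graph with a homomorphism to $\Gamma$, called the *type*, such that:

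- the root has type $o$, and every vertex is within distance $R+1$ of the root;
- distinct neighbors of a vertex have distinct types;
- every *inner* vertex, meaning one within distance $R$ of the root, has $q$ neighbors;
- the set of words of $Q$ whose walks, followed from the root, end at the root belongs to $\mathcal D$.

A pattern has at most $D=q^{R+2}$ vertices, so the patterns can be listed up to isomorphism. Let $p$ be their number. If $x$ passes, the ball of radius $R+1$ about $(x,o)$ in $\Gamma_X$ is a pattern.

Let $\delta=\lambda/(12q)$, and choose a positive integer $b$ with $(1+2/b)^3\le1+\delta$. Define, in this order,

$$\beta=2bD+2,\qquad \gamma_0=(q+1)\beta+2,\qquad \varphi=(b+2)(4\gamma_0+1)+2,$$

$$\gamma=\gamma_0+2\varphi,\qquad a=7b\gamma,\qquad A=\mu a,$$

$$L=(p+1)(2A+1)+2,\qquad Z=4(b+1)AL,\qquad g=\frac{b}{2qAZ}.$$

We shall use the inequalities

$$\beta\le\gamma,\qquad 3\gamma<a/2,\qquad A\ge24\beta,\qquad A\ge(b+1)(\varphi+1),\qquad aq^2\le 2A/3.$$

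Finally, let $B\ge4D^2A^3$ be any integer, and let $K=AB$.

A *group* is a set of $B$ sockets, and distinct groups are disjoint. A *gate of tolerance $\tau$* is a set of sockets which *trips* if more than $\tau$ of its occupants are faulty. The architecture has three disjoint parts.

**The core** has $2A$ groups, and so $2K$ sockets. Each group is a gate of tolerance $A+1$.

**The toll** is one group. It is a gate of tolerance $1$.

**The tester** has $Z$ disjoint, identical *benches*. A bench contains a *block* of groups for each vertex of each pattern. The roots of all patterns share one block, and the blocks are otherwise disjoint. A block has $A$ groups, except that non-root blocks of type $o$ have $A-\varphi$ groups. In the root block, $\varphi$ groups are called *flags*. Each bench has the following gates.

- Each flag is a gate of tolerance $A+b+1$.
- For each pattern $P$, the union of any two groups in one block of $P$ is a *$P$-gate* of tolerance $A+\beta$.
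- If two blocks of $P$ are joined by an edge of type $e$, the union of any group of one with any group of the other is a *$P$-gate* of tolerance $2A-a\,m(e)+\beta$.

All these tolerances are at most $2A$. The tester *fails* if some flag trips, or if for every pattern $P$ a $P$-gate trips in some bench. The system crashes if a core gate trips, or if the toll trips and the tester fails. This defines an architecture $\mathcal F$.

**Lemma 5.3** *If $M$ halts, then*

$$\rho(\mathcal F)\ge\frac{A+1+(1-\delta)g}{(2A+1)B}.$$

*Proof:* Take an action on $X$ whose set $X_1$ of passing points has $|X_1|\ge(1-\delta)|X|$. By taking disjoint copies, we may assume that $2A+1$ divides $|X|$ and $|X_1|$.

A *bundle* is a set of $B$ processors which are always used together, in one group. A *cohort* has $A$ bundles for each vertex of each of $Z$ copies of $\Gamma_X$, so it has $J=2qAZ|X|$ bundles. At each vertex of type $o$, designate $\varphi$ bundles as flag bundles. Put

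$$Y_0=b|X_1|,\qquad F=\frac{J/2+Y_0}{2A+1}.$$

Then $F$ is an integer, and $2AF\le J$ because $Y_0\le J/2$. Designate $J-2AF$ bundles of each cohort as toll bundles.

We use cohorts $0,\dots,k+1$, and $n$ further processors to fill all sockets not mentioned below. There are $k$ rounds, each of $J/2+F$ steps. In round $j$ the three parts are filled as follows.

- The core holds bundles of cohort $j$. For each edge of each copy of $\Gamma_X$, of type $e$ say, the bundles of its two ends fill the core for $a\,m(e)$ steps. This takes $J/2$ steps and exposes every bundle $A$ times. In the other $F$ steps, each of the $2AF$ bundles that are not toll bundles is exposed once.
- For each $x\in X_1$ we reserve $b$ steps of the round, $Y_0$ steps in all. Let $P$ be the pattern formed by the ball about $(x,o)$. During these steps, the blocks of $P$ in bench $z$ hold the bundles of this ball in copy $z$ of cohort $j-1$. The flag bundles of $(x,o)$ go in the flags, and those of the other vertices are left out.
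- At each of the remaining $J/2+F-Y_0=J-2AF$ steps, the toll holds a new toll bundle of cohort $j+1$.

A gate cannot trip if the number of times at which any of its occupants has been exposed is at most its tolerance. A bundle in the core has at most $A+1$ exposure times, so no core gate trips. At an unreserved step, the bundle in the toll has one exposure time, so the toll does not trip.

Consider a reserved step. A flag bundle has at most $A+1+b$ exposure times. Every bundle is in the tester at most $bD$ times. So two bundles of one vertex have together at most $A+\beta$ exposure times, and bundles at the two ends of an edge of type $e$ have at most $2A-a\,m(e)+\beta$. Hence no flag and no $P$-gate trips, and the tester does not fail.

The schedule is therefore safe. Each round has $((A+1)J+Y_0)/(2A+1)$ steps, each cohort has $JB$ processors, and $Y_0/J\ge(1-\delta)g$. Let $k\to\infty$. ∎

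## 6  The Upper Bound

Fix an arbitrary safe schedule for $\mathcal F$, of length $T$, on $N$ processors. We shall extract an action from it.

An exposure is *useful* if it occurs in the core at age at most $A+1$, or in the toll at age $1$. A processor is *good* if it has $A+1$ useful exposures in the whole schedule, and *bad* otherwise. Let $W$ be the number of bad processors. A *test step* is a step at which two sockets of the toll form a killable set. Let $Y$ be the number of test steps.

**Lemma 6.1**

$$\big((2A+1)B-2A(A+1)\big)\,T\le(A+1)N+YB-W.$$

*Proof:* There are at most $(A+1)N-W$ useful exposures. By Lemma 2.1, each core group has at most $A+1$ occupants of age greater than $A+1$. So every step has at least $2A(B-A-1)$ useful exposures in the core. If an occupant of the toll has an earlier exposure, the step is a test step. So each of the other $T-Y$ steps has $B$ useful exposures in the toll. ∎

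It remains to bound $YB-W$. For a good processor $i$, let $H_i$ be the set of times of its exposures number $2,\dots,A+1$. These are $A$ times at which $i$ is in the core, and they precede all its exposures in the tester. For good $i$ and $j$, put $s(i,j)=|H_i\cap H_j|$. Since the core has $2K$ sockets,

$$\sum_{j\text{ good}}s(i,j)\le2KA. \tag{1}$$

Since all the sets $H_j$ have size $A$,

$$|s(i,j)-s(i,j')|\le A-s(j,j'). \tag{2}$$

A *trial* is a pair consisting of a test step and a bench. The next lemma shows that in most trials the overlaps $s(i,j)$ are at least those of a pattern, up to a small error.

**Lemma 6.2** *For each test step we can choose a pattern $P$, and call some occupants of its blocks typical, so that the following hold.*

1. *Typical processors are good.*
2. *Typical occupants $i,j$ of one block satisfy $s(i,j)\ge A-\beta$. Typical occupants of two blocks of a bench joined by an edge of type $e$ satisfy $s(i,j)\ge a\,m(e)-\beta$.*
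3. *A typical occupant of a flag has been in the tester at most $b+1$ times before.*
4. *Call a trial clean if all but at most $B$ occupants of the blocks of $P$ in its bench are typical. At most $4ALY+2LW/B$ trials are not clean.*

*Proof:* Fix a test step $t$, and consider only times up to $t$. Let $U$ consist of two times that suffice to trip the toll. By safety, no flag can be tripped using only times outside $U$. By greedy matching, each flag therefore has at most $A+b+1$ occupants of age greater than $A+b+3$. Call these occupants *exceptional*.

Now go through the patterns in turn. If some $P$-gate can be tripped using only times outside $U$, add to $U$ the at most $2A+1$ times needed, and continue. If this succeeded for every pattern, the adversary could trip the toll and make the tester fail simultaneously. So we stop at a pattern $P$ such that no $P$-gate, in any bench, can be tripped using only times outside $U$. At that point $|U|+2A\le L$.

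Let $G$ be a $P$-gate of tolerance $\tau$. Join each occupant of $G$ to its exposure times outside $U$. This bipartite graph has no matching of size $\tau+1$, so by König's theorem [8] it has a vertex cover of size at most $\tau$. Call the processors in the cover exceptional as well, and let $U_G$ be the set of times in the cover. Every non-exceptional occupant of $G$ has all its exposures up to time $t$ in $U\cup U_G$. In particular, its age is at most $L$.

Call an occupant $i$ of a block of $P$ *typical* if it is good, is not exceptional, and has $H_i\cap U=\emptyset$. If typical $i$ and $j$ lie in a $P$-gate $G$ of tolerance $\tau$, then $H_i\cup H_j\subseteq U_G$, so $s(i,j)\ge2A-\tau$. This gives part 2. A typical occupant of a flag has age at most $A+b+3$, and its first $A+1$ exposures are outside the tester. This gives part 3.

A bench has at most $(DA)^2/2$ $P$-gates. So it has at most $D^2A^3+2A^2\le B/2$ exceptional occupants. In a trial that is not clean, the blocks of $P$ therefore have more than $B/2$ non-exceptional occupants which are bad or have $H_i\cap U\ne\emptyset$. A bad processor is such an occupant at most $L$ times in the whole schedule, by the bound on its age. At each test step, at most $2KL$ good processors have $H_i\cap U\ne\emptyset$. So the number of trials that are not clean is at most $(LW+2KLY)/(B/2)$, which is part 4. ∎

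For each clean trial and each vertex of its pattern, we call the set of typical occupants of the corresponding block a *cell*. A cell remembers its trial and its vertex, so we can speak of its type, and of inner cells and root cells. If $V$ is an inner cell and $e$ is an edge of $\Gamma$ at the type of $V$, we write $V_e$ for the neighboring cell along $e$ in the same trial.

Every cell has at most $K$ members, and at least $K-(\varphi+1)B\ge K/2$. A root cell and its neighbors each have at least $K-B$ members.

The lower bounds of Lemma 6.2 nearly exhaust the capacity (1), so they are close to equalities. To make this precise, fix an inner cell $V$ and a processor $i\in V$. For good $j$, let

$$s_0(j)=\begin{cases}A-\beta&\text{if } j\in V,\\ a\,m(e)-\beta&\text{if } j\in V_e,\\ 0&\text{otherwise.}\end{cases}$$

Then $s(i,j)\ge s_0(j)$ for all good $j$. If $V$ and its neighbors have at least $K-yB$ members each, then $\sum_js_0(j)\ge(K-yB)(2A-(q+1)\beta)$. Taking $y=\varphi+1$ or $y=1$ and using (1), we obtain

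$$\sum_{j\text{ good}}\big(s(i,j)-s_0(j)\big)\le\begin{cases}\gamma K&\text{for every inner cell }V,\\ \gamma_0K&\text{if }V\text{ is a root cell.}\end{cases} \tag{3}$$

**Lemma 6.3** *Having a common member is an equivalence relation on the inner cells. If $V$ and $V'$ are equivalent, they have the same type, and $V_e$ meets $V'_e$ for every edge $e$ at that type.*

*Proof:* Let $V$ be an inner cell, let $i\in V$, and let $E$ be any cell. Since $|E|\ge K/2$, (3) gives a $j'\in E$ with $s(i,j')-s_0(j')\le2\gamma$. By (2), $|s(i,j)-s(i,j')|\le\beta$ for all $j\in E$. According to the position of $j'$, one of the following holds.

(a) $E$ meets $V$, and $s(i,j)$ is within $3\gamma$ of $a\mu$ for all $j\in E$.

(b) $E$ meets some $V_e$, and $s(i,j)$ is within $3\gamma$ of $a\,m(e)$ for all $j\in E$.

(c) Some member of $E$ lies outside $V$ and its neighbors, and $s(i,j)\le3\gamma$ for all $j\in E$.

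The integers $0$, $\mu$ and $m(e)$, for $e$ an edge of $\Gamma$, are distinct, and $3\gamma<a/2$. So any single value $s(i,j)$ with $j\in E$ determines the case, and in case (b) it determines $e$.

Let $V,V',V''$ be inner cells, with $i\in V\cap V'$ and $j\in V'\cap V''$. Then $s(i,j)\ge A-\beta$, so case (a) holds for $V$ and $E=V''$. This proves transitivity.

Next let $i\in V\cap V'$, and let $e$ be an edge at the type of $V'$. Apply the three cases to $V'$ and $E=V'_e$. The cells of one trial are disjoint, so $s(i,j)$ is within $3\gamma$ of $a\,m(e)$ for all $j\in V'_e$. Now apply them to $V$ and $E=V'_e$. We find that $e$ is an edge at the type of $V$, and that $V'_e$ meets $V_e$. As this holds for all $q$ edges at the type of $V'$, the two types coincide. ∎

**Lemma 6.4** *If $M$ does not halt, the number of clean trials is at most*

$$\frac{(b+2)N}{(2q+\lambda)(A-\varphi-1)B}.$$

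*Proof:* Consider the equivalence classes of inner cells. Let $X$ be the set of classes of type $o$, and let $X_1\subseteq X$ be the set of classes that contain a root cell. We may assume that $X_1\neq\emptyset$. We first bound $|X_1|$, and then the number of root cells in a class.

Join the classes of $V$ and $V_e$ whenever both cells are inner. By Lemma 6.3, this gives, for each edge $uv$ of $\Gamma$, a partial matching between the classes of type $u$ and those of type $v$. Following the walk of a generator therefore defines a partial injection of $X$ into itself. Extend each of these to a permutation. We obtain an action on $X$.

Let $x$ be the class of a root cell, and let $w\in Q$. In the trial of that cell, the walk of $w$ from the root visits only inner cells, and it ends in a cell of class $x\cdot w$. Distinct cells of one trial are disjoint, and hence inequivalent. So $x\cdot w=x$ if and only if the walk ends at the root of the pattern. Thus every point of $X_1$ passes, and Theorem 5.1 gives

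$$|X|\ge\frac{|X_1|}{1-\lambda}\ge(1+\lambda)|X_1|.$$

For each of the $2q-1$ types $v\ne o$, following a fixed path of length at most $2$ from $o$ to $v$ maps $X_1$ injectively to classes of type $v$. So there are at least $(2q+\lambda)|X_1|$ classes. Cells in different classes are disjoint, and hence

$$(2q+\lambda)\,|X_1|\,(A-\varphi-1)B\le N.$$

It remains to show that a class contains at most $b+2$ root cells. Let $V$ be one of them, let $i\in V$, and let $\Omega$ be the union of all of them. By (2), every $j\in\Omega$ has $s(i,j)\ge A-2\beta$. If $j\in\Omega\setminus V$, then $s_0(j)\le aq^2\le2A/3$, so $s(i,j)-s_0(j)\ge A/4$. By (3), there are at most $4\gamma_0B$ such $j$. So $|\Omega|\le K+4\gamma_0B$, and each root cell of the class omits at most $(4\gamma_0+1)B$ members of $\Omega$.

Suppose that the class contains $b+3$ root cells. They meet pairwise, so they occur at distinct times. The last of them has at least $(\varphi-1)B$ members in flags. By part 3 of Lemma 6.2, each of these members is omitted by one of the $b+2$ earlier cells. Hence $\varphi-1\le(b+2)(4\gamma_0+1)$, contrary to the definition of $\varphi$. ∎

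**Lemma 6.5** *If $M$ does not halt, then*

$$\rho(\mathcal F)\le\frac{A+1+(1-3\delta)g}{(2A+1)B-2A(A+1)}.$$

*Proof:* There are $YZ$ trials. By Lemmas 6.2 and 6.4,

$$(Z-4AL)\,YB\le\frac{(b+2)N}{(2q+\lambda)(A-\varphi-1)}+2LW.$$

We have $Z-4AL\ge2L$. Each of the ratios $(b+2)/b$, $A/(A-\varphi-1)$ and $Z/(Z-4AL)$ is at most $1+2/b$. Therefore

$$YB-W\le\Big(1+\frac2b\Big)^3\frac{2q}{2q+\lambda}\,gN\le(1+\delta)(1-4\delta)\,gN\le(1-3\delta)\,gN.$$

Substitute this in Lemma 6.1. ∎

To prove Theorem 3.1, put

$$\theta=\frac{A+1+(1-2\delta)g}{(2A+1)B},\qquad\varepsilon=\frac{\delta g}{A+1+(1-2\delta)g}.$$

The numbers $A$, $g$, $\delta$ and $\varepsilon$ are computable from $M$ and do not depend on $B$. The lower bound of Lemma 5.3 equals $(1+\varepsilon)\theta$. The upper bound of Lemma 6.5 is at most $\theta$ for all $B$ beyond a computable $B_0\ge4D^2A^3$. This completes the proof.

## 7  Future Research

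The rate can be computed to within a factor $1+\ln n$, but not to within a computable factor tending to $1$. We do not know whether some algorithm achieves a constant factor. Our reduction cannot exclude this, since it relies on the tester being worth very little compared with the core.

It would also be useful to find natural classes of architectures for which returns do not help, so that $\rho=\kappa$. By [6], threshold systems form such a class. Systems that crash as soon as one of several thresholds is exceeded, and networks that must stay connected, are candidates. Both of our constructions use a crash condition that requires several subsystems to fail together, and it is not clear whether this is necessary.

Finally, the definition of $\kappa$ involves a search over all numberings of the sockets. One would like efficient algorithms, exact or approximate, when the architecture is given concisely, for instance as a network.
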